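\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The critical dimensions of FastICA for identically distributed sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the consistency of deflation-based, squared symmetric and symmetric FastICA, each defined by global maximization, depends on the number of sources. The sources are identically distributed with finite moments. The function $G$ in the objective is even, nonpolynomial and, together with two derivatives, of polynomial growth, as it is for \emph{tanh} and \emph{gaus}. Each method has a critical dimension, the least number of sources for which some mixture scores higher than the sources themselves. For symmetric distributions we show that a triple of integers occurs as the critical dimensions $(p_d,p_{s2},p_s)$ if and only if $2\le p_d\le p_{s2}\le p_s\le d(p_d)$. Here $d(k)$, which is of order $2^{k/2}$, is the least integer whose Hurwitz--Radon number is at least $k$. Every such triple is attained by a log-concave density arbitrarily close to the Gaussian one. Thus consistency for pairs of sources, or for any fixed number of them, does not imply consistency for more. Squaring the objective can reduce the critical dimension exponentially while leaving the asymptotic variances unchanged. For symmetric distributions, the three consistency conditions are equivalent exactly in dimensions $2$, $4$ and $8$. If skew distributions are allowed, every finite ordered triple occurs for \emph{tanh} and \emph{gaus}.
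\end{abstract}

\section{Introduction}

Consider the independent component model
\begin{equation}\label{model}
\bo x=\bo\mu+\bo\Omega\bo z,
\end{equation}
in which $\bo\Omega$ is an invertible $p\times p$ matrix and the sources $\bo z=(z_1,\dots,z_p)^T$ are to be recovered from observations on $\bo x$. Throughout the paper,
\begin{itemize}
\item[(A1)] $z_1,\dots,z_p$ are independent with a common distribution $F$ that has mean zero, variance one and finite moments of all orders.
\end{itemize}
FastICA~\cite{H99} first transforms $\bo x$ to a whitened vector $\bo x_{st}$. It then looks for orthonormal directions $\bo u_1,\dots,\bo u_p$ in which $\E[G(\bo u_j^T\bo x_{st})]$ is far from zero. We assume that
\begin{itemize}
\item[(A2)] $G$ is even, twice continuously differentiable and not a polynomial, the functions $G$, $g=G'$ and $g'$ have at most polynomial growth, and $\E[G(y)]=0$ for $y\sim N(0,1)$.
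\end{itemize}
This covers the usual nonlinearities $g(z)=\tanh(az)$ (\emph{tanh}) and $g(z)=z\exp(-az^2/2)$ (\emph{gaus}), $a>0$. The deflation-based method maximizes the absolute values of the expectations one at a time. The symmetric method maximizes the sum of the absolute values, and the squared symmetric method maximizes the sum of the squares.

Miettinen, Nordhausen, Oja, Taskinen and Virta~\cite{MNOTV} compared the three methods through their asymptotic variances and recommended the squared symmetric one. Their limit theorem concerns a suitably chosen sequence of solutions of the estimating equations. To ensure that the maximizers themselves are consistent, they gave three bivariate inequalities, called def, sym and sym2. These hold for all distributions when $G$ gives the third or the fourth cumulant~\cite{C94,MTNO,VNO15}. For \emph{tanh} and \emph{gaus} they can fail, but they held for most of the pairs of distributions examined in~\cite{MNOTV}.

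The closest earlier results are bivariate counterexamples. Wei~\cite{W14} found bimodal sources that produce spurious solutions of deflation-based FastICA, and showed that a spurious attractive fixed point for two sources persists when more sources are added. A pair of Gaussian mixtures violating all three inequalities is given in~\cite{MNOTV}. More recently, \cite{JBB} considered non-Gaussian sources with $\E[G(z_i)]=0$. These examples leave open what follows for many sources when the inequalities do hold for a few, and whether the three methods fail together.

In this paper we answer both questions under (A1) and (A2). We determine all the finite triples of dimensions at which the three methods can first fail for a symmetric $F$, and do the same for a general $F$ under one further condition on $G$. Section~\ref{sec:fun} defines these critical dimensions, and Section~\ref{sec:main} gives their classification. Section~\ref{sec:comp} draws the consequences for the estimators and measures the size of the error. The proofs are in the Appendix.

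\section{FastICA functionals and their consistency}
\label{sec:fun}

In this section we state the consistency conditions for an arbitrary number of sources and introduce the notions needed for the main results.

\subsection{The three objective functions}

By affine equivariance we may take $\bo\mu=\bo 0$ and $\bo\Omega=\bo I_p$. For a unit vector $\bo u$, write
\[
\nu(\bo u)=\E[G(\bo u^T\bo z)]\quad\text{and}\quad \nu_0=\E[G(z_1)].
\]
With $\bo U=(\bo u_1,\dots,\bo u_p)^T$ orthogonal, the objective functions are $J_d(\bo u)=|\nu(\bo u)|$,
\[
J_{s2}(\bo U)=\sum_{j=1}^p\nu(\bo u_j)^2\quad\text{and}\quad J_s(\bo U)=\sum_{j=1}^p|\nu(\bo u_j)|.
\]
In the deflation-based method, each row maximizes $J_d$ in the orthogonal complement of the earlier rows. By a maximizer we always mean a global one. The signed coordinate vectors $\pm\bo e_i$ and the signed permutation matrices are called \emph{separating points}.

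\begin{definition}
The consistency conditions for $F$ in dimension $p$ are
\begin{align*}
&\mathrm{def}: && J_d(\bo u)\le|\nu_0| &&\text{for all unit }\bo u,\\
&\mathrm{sym2}: && J_{s2}(\bo U)\le p\,\nu_0^2 &&\text{for all orthogonal }\bo U,\\
&\mathrm{sym}: && J_s(\bo U)\le p\,|\nu_0| &&\text{for all orthogonal }\bo U.
\end{align*}
\end{definition}
Each condition says that the separating points are maximizers. For $p=2$ these are the inequalities of~\cite{MNOTV}, applied to two sources with distribution $F$.

\subsection{Critical dimensions}

A condition that fails in dimension $p$ also fails in dimension $p+1$, since the new source can be left unmixed.
\begin{definition}
The critical dimensions $p_d$, $p_{s2}$ and $p_s$ of $F$ are the least dimensions in which def, sym2 and sym fail, respectively. The value is $\infty$ if the condition never fails.
\end{definition}
As $G$ is even, all critical dimensions are at least $2$.

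\subsection{Orthogonal designs}

If $N$ is $2^{4a+b}$ times an odd number, $0\le b\le3$, its Hurwitz--Radon number is $\rho(N)=8a+2^b$. The theorem of Radon~\cite{R22} and Hurwitz~\cite{H23} states that real $N\times N$ matrices $\bo A_1,\dots,\bo A_k$ with
\begin{equation}\label{HR}
\bo A_i\bo A_i^T=\bo I_N,\qquad \bo A_i\bo A_j^T+\bo A_j\bo A_i^T=\bo 0,\quad i\ne j,
\end{equation}
exist if and only if $k\le\rho(N)$. They can then be chosen to be signed permutation matrices~\cite{GP74,GS79}, and (\ref{HR}) forces such matrices to have disjoint supports. For a unit vector $\bo w\in\R^k$, the matrix $\sum_iw_i\bo A_i$ is then orthogonal, and each of its rows equals $\bo w$ apart from zeros, order and signs. We call it an \emph{orthogonal design on $\bo w$}. Write
\[
d(k)=\min\{N:\rho(N)\ge k\}.
\]
Then $2^{k/2-1}\le d(k)\le2^{(k+1)/2}$. Also $d(k)\ge k$, with equality only for $k=1,2,4,8$. Table~\ref{tab} lists the first values.

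\begin{table}[htb]
\renewcommand{\arraystretch}{1.3}
\caption{The values of $d(k)$ for $2\le k\le 20$.}
\label{tab}
\centering
\begin{tabular}{cccccc}
\hline
$k$ & 2 & 3--4 & 5--8 & 9 & 10\\
$d(k)$ & 2 & 4 & 8 & 16 & 32\\
\hline
$k$ & 11--12 & 13--16 & 17 & 18 & 19--20\\
$d(k)$ & 64 & 128 & 256 & 512 & 1024\\
\hline
\end{tabular}
\end{table}

\subsection{Function $G$ and the source densities}

Let $\varphi$ be the standard Gaussian density and $H_j$ the Hermite polynomials, defined by $e^{tx-t^2/2}=\sum_jH_j(x)t^j/j!$. Put
\[
c_j=\E[G(y)H_j(y)],\qquad y\sim N(0,1).
\]
Our result on skew sources needs $c_6\ne0$. This holds for \emph{tanh} and \emph{gaus}. Indeed, $G''$ in the first case, and $-G$ up to an additive constant in the second, has the form $\int\cos(tx)w(t)\,dt$ with a positive, rapidly decreasing $w$. Hence $c_6=\E[G^{(6)}(y)]>0$ in both cases.

\begin{definition}
A density $f$ with mean zero and variance one is $\delta$-Gaussian if $f/\varphi$ is a positive polynomial and $|(\log f)''(x)+1|\le\delta$ for all $x$.
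\end{definition}
For $\delta<1$ such a density is analytic and strongly log-concave, and in particular unimodal. It is a finite Gram--Charlier series. Expansions of this kind have long been used in projection pursuit and independent component analysis~\cite{JS87,C94}.

\section{The critical dimensions of the FastICA functionals}
\label{sec:main}

We begin with the restrictions that always hold. The first is elementary, as the three methods use the $L_\infty$, $L_2$ and $L_1$ norms of the same vector, a point made in~\cite{VNO16}.

\begin{theorem}\label{th:upper}
Under (A1) and (A2),

(i) $p_d\le p_{s2}\le p_s$;

(ii) if $F$ is symmetric and $p_d<\infty$, then $p_s\le d(p_d)$.
\end{theorem}

For a symmetric $F$, therefore, if one of the conditions holds in all dimensions, then so do the other two. Our main result is that the exponential bound in (ii) is exact and that there are no further restrictions on finite triples. We want examples that are not degenerate in any other respect.

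\begin{definition}\label{def:real}
A density realizes the triple $(k_1,k_2,k_3)$ if
\begin{enumerate}
\item $(p_d,p_{s2},p_s)=(k_1,k_2,k_3)$,
\item for each method, the separating points are the only maximizers in all dimensions below its critical one, and
\item $\nu_0\,\E[z_1g(z_1)-g'(z_1)]>0$.
\end{enumerate}
\end{definition}
The third requirement is the nondegeneracy assumption of the asymptotic theory in~\cite{MNOTV}.

\begin{theorem}\label{th:sym}
Assume (A2), and let $k_1,k_2,k_3$ be integers with
\[
2\le k_1\le k_2\le k_3\le d(k_1).
\]
For every $\delta>0$ there is a symmetric $\delta$-Gaussian density that realizes $(k_1,k_2,k_3)$.
\end{theorem}

Without symmetry, only the ordering remains.

\begin{theorem}\label{th:skew}
Assume (A2) and $c_6\ne0$, and let $k_1,k_2,k_3$ be integers with $2\le k_1\le k_2\le k_3$. For every $\delta>0$ there is a $\delta$-Gaussian density that realizes $(k_1,k_2,k_3)$.
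\end{theorem}

The proofs have three steps. First, near the Gaussian distribution, $\nu(\bo u)/\nu_0$ can be made close to $\sum_i\ell(u_i^2)$ for an almost arbitrary function $\ell$. Second, we choose $\ell$ so that only finitely many generic directions compete with the sources. Third, we classify the orthogonal matrices whose rows are such directions. The deflation-based method is misled by a single direction, whereas the symmetric methods need a whole matrix of them, and this brings in (\ref{HR}).

The theorems have the following consequences for a fixed number of sources.

\begin{corollary}\label{cor:248}
Assume (A2) and let $p\ge2$. If $p\in\{2,4,8\}$, the conditions def, sym2 and sym in dimension $p$ are equivalent for every symmetric $F$ satisfying (A1). For any other $p$, no two of them are equivalent over this class of distributions.
\end{corollary}

\begin{corollary}\label{cor:check}
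Assume (A2). For every $p\ge2$ there is a symmetric log-concave density for which all three conditions hold in dimension $p$ and all three fail in dimension $p+1$.
\end{corollary}

\section{Consistency comparisons}
\label{sec:comp}

We now turn to the estimates $\hat{\bo\Gamma}$ obtained by maximizing the sample objective functions for a random sample of size $n$ from (\ref{model}).

\subsection{Performance index}

As in~\cite{MNOTV}, the error is measured by the minimum distance index $\hat D=D(\hat{\bo\Gamma}\bo\Omega)$ of~\cite{INOO}. For an invertible matrix whose rows have been scaled to unit length,
\begin{equation}\label{md}
D(\bo U)^2=\frac1{p-1}\Big(p-\max_\pi\sum_{j=1}^pu_{j\pi(j)}^2\Big),
\end{equation}
where $\pi$ runs over the permutations. The index lies in $[0,1]$ and vanishes only when the sources are separated.

\begin{corollary}\label{cor:est}
Let the sources have a density given by Theorem~\ref{th:sym} or~\ref{th:skew}, and let $n\to\infty$ with $p\ge2$ fixed. For each of the three methods, $\hat D\to0$ almost surely if $p$ is below its critical dimension, and $\liminf\hat D>0$ almost surely otherwise.
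\end{corollary}

\subsection{The cost of squaring}

For these densities, Theorem~1 of~\cite{MNOTV} provides consistent solutions of the estimating equations in every dimension. Since the sources are identically distributed, the symmetric and squared symmetric solutions have the same asymptotic variances~\cite[Corollary~2]{MNOTV}. The variances thus do not distinguish the two methods.

Their ranges of consistency can nevertheless be very different. By Theorem~\ref{th:upper}, squaring never increases the critical dimension. The triple $(k,k,d(k))$ shows that squaring can reduce it from $d(k)$ to $k$, and for a symmetric $F$ no larger value can be reduced to $k$. For example, there is a symmetric log-concave density for which squared symmetric FastICA with \emph{tanh} is inconsistent for every $p\ge19$, while symmetric FastICA with \emph{tanh} is consistent for every $p\le1023$. The triple $(k,d(k),d(k))$ gives the squared symmetric method an equally large advantage over the deflation-based one.

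\subsection{The size of the error}

One additional source can turn consistent separation into almost complete mixing.

\begin{theorem}\label{th:abrupt}
Assume (A2). For every $k\ge4$ and $\delta>0$ there is a symmetric $\delta$-Gaussian density realizing $(k,k,k)$ such that, for $p=k$, all squared entries of all maximizers of $J_d$, $J_{s2}$ and $J_s$ are less than $3/k$. In particular, $D(\bo U)^2>(k-3)/(k-1)$ for all maximizers of $J_{s2}$ and $J_s$.
\end{theorem}

Nor does good behavior for pairs limit the margin by which a mixture can win. Apply Lemma~\ref{lem:real} of the Appendix with $b=0$ and
\[
\ell(x)=x^2+Kx^2(1-x)^2(1-2x),\qquad K>0.
\]
The second term changes sign under $x\mapsto1-x$. For $p=2$, the ratio $\nu(\bo u)/\nu_0$ is therefore arbitrarily close to $u_1^4+u_2^4$, its value for the kurtosis, and the separating points are the only maximizers. For $p=4$, the ratio at each row of a normalized Hadamard matrix is arbitrarily close to $1/4+9K/128$, which is as large as we please.

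Finally, for every symmetric distribution, a failure in one dimension spreads to nearly all components in high dimensions.

\begin{theorem}\label{th:high}
Assume (A1) and (A2), and let $F$ be symmetric with $p_d<\infty$. There is $\tau<1$ with the following property. For any sequence $\bo U_p$ of maximizers of $J_s$ or of $J_{s2}$ in dimension $p$, the proportion of rows of $\bo U_p$ that have an entry exceeding $\tau$ in absolute value tends to zero as $p\to\infty$.
\end{theorem}

\section{Conclusions}

The asymptotic variances of the FastICA methods can be compared two sources at a time. We have shown that, for every $G$ satisfying (A2), their consistency cannot be decided from any fixed number of sources. For identically distributed symmetric sources, the finite critical dimensions are constrained exactly by $2\le p_d\le p_{s2}\le p_s\le d(p_d)$. All these possibilities occur for smooth log-concave densities, so that unimodality gives no protection.

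For identically distributed sources, the ranking by range of consistency, from worst to best, is thus deflation-based, squared symmetric, symmetric. We make no such claim for sources with different distributions. Our results concern global maximizers and do not describe the fixed-point iterations. The constructed densities are nearly Gaussian, and we have not estimated the sample sizes at which the effects become visible.

\appendices
\section*{Appendix}

\noindent{\bf Proof of Theorem~\ref{th:upper}}

For every orthogonal $\bo U$,
\[
\big(J_s(\bo U)/p\big)^2\le J_{s2}(\bo U)/p\le\max_jJ_d(\bo u_j)^2.
\]
Hence def implies sym2 and sym2 implies sym, which gives (i). For (ii), take a unit vector $\bo w\in\R^{p_d}$ with $|\nu(\bo w)|>|\nu_0|$. As $F$ is symmetric, $\nu$ does not depend on the order or the signs of the entries. An orthogonal design $\bo W$ on $\bo w$ of order $N=d(p_d)$ therefore has $J_s(\bo W)=N|\nu(\bo w)|>N|\nu_0|$. \hfill$\square$

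\medskip
To prove Theorems~\ref{th:sym} and~\ref{th:skew} we need four lemmas. The first is a case of Macintyre's theorem on gap series~\cite{M52}. We include a short proof.

\begin{lemma}\label{lem:muntz}
Under (A2), the set $\Lambda=\{j\ge2:c_{2j}\ne0\}$ satisfies $\sum_{j\in\Lambda}1/j=\infty$.
\end{lemma}
\begin{proof}
The function
\[
\E[G(t+y)]=\E[G(y)e^{ty-t^2/2}]=\sum_jc_jt^j/j!
\]
is even, extends to an entire function and has polynomial growth on $\R$. Thus $\psi(x)=\sum_jc_{2j}x^j/(2j)!$ satisfies $|\psi(x)|\le K(1+x)^L$ for $x\ge0$ and some $K,L$.

Suppose that $\sum_{j\in\Lambda}1/j<\infty$. Let $j\in\Lambda$ and $\Lambda_j=(\Lambda\cup\{0,1\})\setminus\{j\}$. The distance in $L^2[0,1]$ from $x^j$ to the span of $\{x^i:i\in\Lambda_j\}$ is~\cite[Section~4.2]{BE95}
\[
r_j=(2j+1)^{-1/2}\prod_{i\in\Lambda_j}\frac{|i-j|}{i+j+1}>0.
\]
Applying this to $x\mapsto\psi(Rx)$ gives
\[
r_j|c_{2j}|R^j/(2j)!\le K(1+R)^L
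\]
for all $R>0$, so that $j\le L$. Then $G$ has a finite Hermite expansion and is a polynomial, contrary to (A2).
\end{proof}

For a unit vector $\bo u$, write
\[
\Delta(\bo u)=1-\sum_iu_i^4=\sum_{i\ne j}u_i^2u_j^2,\qquad
\omega(\bo u)=\sum_{i\ne j}u_i^3u_j^3.
\]
Call a continuous function $\ell$ on $[0,1]$ \emph{admissible} if it is continuously differentiable near both endpoints, $\ell(0)=\ell'(0)=0$, $\ell(1)=1$ and $\ell'(1)>0$.

\begin{lemma}\label{lem:real}
Assume (A2). Let $\ell$ be admissible and $b\ge0$, with $b=0$ if $c_6=0$, and put
\begin{equation}\label{M}
M(\bo u)=\sum_i\ell(u_i^2)+b\,\omega(\bo u).
\end{equation}
For every integer $P$ and every $\delta>0$ there is a $\delta$-Gaussian density, symmetric if $b=0$, such that $\nu_0\,\E[z_1g(z_1)-g'(z_1)]>0$ and
\begin{equation}\label{approx}
|\nu(\bo u)/\nu_0-M(\bo u)|\le\delta\,\Delta(\bo u)
\end{equation}
for all unit vectors of dimension at most $P$.
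\end{lemma}
\begin{proof}
Let $\sigma$ be the sign of $c_6$, with $\sigma=1$ if $c_6=0$. We first find a polynomial $q(x)=\sum_{j\in\Lambda}q_jx^j$ of some degree $m\ge4$ such that $\sigma q_m/c_{2m}>0$, $q(1)=1$, $q'(1)>0$ and
\begin{equation}\label{q}
|q(x)-\ell(x)|\le\tfrac{\delta}{2}\,x(1-x),\qquad 0\le x\le1.
\end{equation}
After an arbitrarily small uniform change away from the endpoints, we may assume that $\ell\in C^1[0,1]$. By Lemma~\ref{lem:muntz} and M\"untz's theorem~\cite[Section~4.2]{BE95}, the powers $x^{j-1}$, $j\in\Lambda$, span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. Approximate $\ell'$ from this span and integrate from $0$. Add a small multiple of a higher power $x^m$, with $m\in\Lambda$, $m\ge4$ and the required sign, and divide by the value at $1$. The resulting $q$ has $\|q'-\ell'\|_\infty$ as small as we wish. Since $q-\ell$ vanishes at both endpoints, $|q-\ell|\le2\|q'-\ell'\|_\infty\,x(1-x)$, and (\ref{q}) follows.

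Put $\alpha_j=\sigma q_j/c_{2j}$ and $\beta=(2b/|c_6|)^{1/2}$, with $\beta=0$ if $b=0$. Define $f=\varphi Q$, where
\[
Q=1+\varepsilon\beta H_3+\varepsilon^2\sum_{j\in\Lambda}\alpha_jH_{2j}.
\]
Let $R=\varepsilon^{-1/m}$. As $\varepsilon\to0$, the coefficients of the polynomial $x\mapsto Q(Rx)$ converge to those of $1+\alpha_mx^{2m}$, because $m\ge4$. For small $\varepsilon$ this polynomial is thus at least $(1+\alpha_mx^{2m})/2$, and its first two derivatives are bounded in absolute value by a constant times $1+\alpha_mx^{2m}$. Hence $Q>0$ and $\sup|(\log Q)''|=O(R^{-2})$. By the orthogonality of the Hermite polynomials, $f$ has total mass one, mean zero and variance one. So $f$ is $\delta$-Gaussian for small $\varepsilon$.

The moment generating function of $f$ is $e^{t^2/2}(1+T(t))$, where $T(t)=\varepsilon\beta t^3+\varepsilon^2\sum_j\alpha_jt^{2j}$. That of $\bo u^T\bo z$ is $e^{t^2/2}\prod_i(1+T(u_it))$. The density of $\bo u^T\bo z$ is therefore obtained by expanding the product and replacing $t^j$ by $\varphi H_j$, and $\nu(\bo u)$ is obtained by replacing $t^j$ by $c_j$.

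Since $c_0=c_3=0$, the terms with at most one factor $T$ give exactly $\sigma\varepsilon^2\sum_iq(u_i^2)$. The products of two cubic terms give $\varepsilon^2\beta^2c_6\,\omega(\bo u)/2=\sigma\varepsilon^2b\,\omega(\bo u)$. Each of the finitely many other terms contains the factor $\varepsilon^3u_i^2u_j^2$ for some $i\ne j$. Hence $\nu_0=\sigma\varepsilon^2$ and
\[
\nu(\bo u)/\nu_0=\sum_iq(u_i^2)+b\,\omega(\bo u)+O(\varepsilon)\Delta(\bo u),
\]
uniformly in dimensions at most $P$. As $\sum_iu_i^2(1-u_i^2)=\Delta(\bo u)$, this and (\ref{q}) give (\ref{approx}) for small $\varepsilon$.

Finally, integration by parts gives
\[
\E[(yg(y)-g'(y))H_j(y)]=jc_j.
\]
Thus $\E[z_1g(z_1)-g'(z_1)]=2\sigma\varepsilon^2q'(1)$, which has the sign of $\nu_0$.
\end{proof}

Next we choose the directions that will compete with the sources. Fix $2\le k_1\le k_2\le k_3$. Take a unit vector $\bo v\in\R^{k_1}$ and orthogonal matrices $\bo B$ and $\bo C$ of orders $k_2$ and $k_3$. A matrix whose order would be $2$ is omitted. The vector $\bo v$ and the rows and columns of $\bo B$ and $\bo C$ are called \emph{lines}. A row and a column of the same matrix are said to \emph{cross}.

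Let $\cA$ be the set of squared entries of $\bo v$, $\bo B$ and $\bo C$, and let $\cA_0=\cA\cup\{0,1\}$. A unit vector or an orthogonal matrix, of any dimension, is \emph{tied} if all its squared entries lie in $\cA_0$. A \emph{version} of $\bo B$ is a matrix obtained from $\bo B$ or $\bo B^T$ by changing the signs of some rows and columns, and similarly for $\bo C$.

\begin{lemma}\label{lem:rigid}
Let $\bo v$, $\bo B$ and $\bo C$ be independent and uniformly distributed. With probability one, their squared entries are distinct numbers in $(0,1)$ and the following hold.

(i) Apart from zeros, order and signs, every nonseparating tied vector is a line.

(ii) After permuting its rows and columns, every tied matrix is block diagonal. Each block is $(\pm1)$, a version of $\bo B$ or $\bo C$, or an orthogonal design on a line.
\end{lemma}
\begin{proof}
On a sphere, or on a connected component of an orthogonal group, a polynomial vanishes either identically or on a null set. The same holds on products of these. For a polynomial in the squared entries the choice of component is irrelevant. Since the matrices have order at least $3$, the assertion about the squared entries follows.

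(i) A nonseparating tied vector gives a relation $\sum_{a\in\cA}m_aa=1$ with nonnegative integer multiplicities. There are countably many such relations, so almost surely the only ones that hold are identities in $(\bo v,\bo B,\bo C)$. In an identity, the contributions of $\bo v$, $\bo B$ and $\bo C$ are each constant. The multiplicities of the $v_i^2$ are then equal. Comparing $\sum m_{ji}B_{ji}^2$ at two permutation matrices that differ by a transposition gives
\[
m_{ji}+m_{j'i'}=m_{ji'}+m_{j'i}.
\]
If $j_0$ minimizes $m_{j1}$, then $m_{ji}=(m_{j1}-m_{j_01})+m_{j_0i}$. This is the sum of a nonnegative integer depending on the row and one depending on the column. The same applies to $\bo C$. Hence $\sum m_aa$ is a nonnegative integer combination of the squared lengths of the lines. As it equals $1$, exactly one line occurs, and it occurs once.

(ii) We use three facts that hold almost surely.

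(a) For a line $\bo w$, the products $w_iw_j$, $i<j$, are linearly independent over $\mathbb Q$. Indeed, $\bo w$ is uniform on a sphere, and a nonzero quadratic form does not vanish identically there.

(b) For crossing lines $\bo w$ and $\bo w'$, all the products $w_iw'_j$ are linearly independent over $\mathbb Q$. Given their common entry $t$, the remaining parts of $\bo w$ and $\bo w'$ are independent and uniform on spheres of radius $(1-t^2)^{1/2}$ in a space of dimension at least $2$. This follows from the invariance of the uniform distribution under left and right multiplication. For $0<|t|<1$, each of the two vectors therefore lies in any fixed linear hyperplane with probability zero. So a fixed nonzero bilinear form vanishes with probability zero.

(c) For two different rows, or two different columns, $\bo w$ and $\bo w'$ of the same matrix, a rational relation $\sum_ir_iw_iw'_i=0$ holds only if all $r_i$ are equal. Given $\bo w$, the vector $\bo w'$ is uniform on the unit sphere of $\bo w^\perp$. The relation thus has probability zero unless $(r_iw_i)_i$ is a multiple of $\bo w$.

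Now let $\bo W$ be a tied matrix. Join a row and a column when their common entry is nonzero. The connected components of this graph give square orthogonal blocks. Consider a block other than $(\pm1)$. By (i), each of its rows and columns corresponds to a line, which we call its type. Call a nonzero entry \emph{pure} if its row and its column have the same type. Otherwise the two types cross.

Two rows of crossing types have disjoint supports, since otherwise their inner product would be nonzero by (b). Hence no column contains both a pure and a nonpure entry. The same is true of the rows. By connectedness, either all nonzero entries of the block are pure or none is.

If all are pure, all rows and columns have the same type $\bo w$. The block is then $\sum_iw_i\bo A_i$ with signed permutation matrices $\bo A_i$. Orthogonality gives
\[
\sum_{i<j}w_iw_j(\bo A_i\bo A_j^T+\bo A_j\bo A_i^T)=\bo 0,
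\]
and (a) gives (\ref{HR}). The block is an orthogonal design on $\bo w$.

If none is pure, suppose that the type of some row is a row of $\bo B$; the other cases are treated in the same way. By connectedness, all row types are rows of $\bo B$ and all column types are columns of $\bo B$. Each row meets exactly one column of each type, and conversely. Where a row of type $j$ meets a column of type $i$, the entry is $\pm B_{ji}$. Take the $k_2$ rows that meet a given column. The inner product of those of types $j\ne l$ is $\sum_i r_iB_{ji}B_{li}$, where $r_i=\pm1$ if they share a column of type $i$, and $r_i=0$ otherwise. By (c), all $r_i$ are equal, and they are not all zero. These $k_2$ rows thus have the same support and form the whole block. Their sign patterns relative to $\bo B$ agree up to one sign for each row. Up to permutations, the block is a version of $\bo B$.
\end{proof}

Fix $\bo v,\bo B,\bo C$ with the properties in Lemma~\ref{lem:rigid}, and define
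\[
\ell_0(x)=\frac{x^2}{x+(1-x)\prod_{a\in\cA}|x-a|}.
\]
This function is nonnegative and admissible. The denominator is at most $1$, so for some $\kappa>0$,
\begin{equation}\label{l0}
x-\ell_0(x)\ge x(1-x)\prod_{a\in\cA}|x-a|\ge\kappa\,\mathrm{dist}(x,\cA_0).
\end{equation}
For each $a\in\cA$, fix a smooth function $\chi_a$ that equals $1$ at $a$ and vanishes near the other points of $\cA_0$. Given numbers $\xi(a)$ and $b\ge0$, let $M$ be the function (\ref{M}) with
\[
\ell=\ell_0+\sum_{a\in\cA}\xi(a)\chi_a.
\]
Write $J_d^M$, $J_{s2}^M$ and $J_s^M$ for the objective functions with $M$ in place of $\nu$. The next lemma reduces their maximization to the finitely many tied points.

\begin{lemma}\label{lem:red}
Fix $P$, and let $b$ and all $|\xi(a)|$ be sufficiently small. Let the sources have the density of Lemma~\ref{lem:real}, and let $J$ be one of the three objective functions in a dimension $p\le P$.

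(i) If $J^M$ is smaller at every nonseparating tied point than at the separating points, then for small $\delta$ the separating points are the only maximizers of $J$.

(ii) If $J^M$ is larger at some tied point than at the separating points, then for small $\delta$ the corresponding consistency condition fails. As $\delta\to0$, all maximizers of $J$ approach the set of nonseparating tied points.
\end{lemma}
\begin{proof}
Let $M_0(\bo u)=\sum_i\ell_0(u_i^2)$. By (\ref{l0}), $0\le M_0\le1$, and $M_0=1$ exactly at the tied vectors. Around each tied vector $\bo w$, fix a neighborhood in which $M_0\ge3/4$, $u_iw_i\ge0$, and $w_i^2$ is the point of $\cA_0$ nearest to $u_i^2$ for each $i$. Put $t=\sum_i|u_i^2-w_i^2|$. In this neighborhood, $M_0(\bo u)\le1-\kappa t$ and $|u_i^3-w_i^3|\le\frac32|u_i^2-w_i^2|$. So the values of $M-M_0$ at $\bo u$ and $\bo w$ differ by at most $K(b+\max|\xi|)t$, where $K$ does not depend on $b$ or $\xi$. For small $b$ and $\xi$, therefore,
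\begin{equation}\label{local}
\tfrac12\le M(\bo u)\le M(\bo w)-\kappa t/2.
\end{equation}
For matrices, apply this row by row. Outside the resulting neighborhoods of the tied points, $J^{M_0}$ stays below its value at the separating points by a fixed amount, by compactness. The same is then true of $J^M$ for small $b$ and $\xi$. Together with (\ref{local}), this shows that all maximizers of $J^M$ are tied.

By (\ref{approx}), the function $J$, divided by $|\nu_0|$ or $\nu_0^2$ as appropriate, converges uniformly to $J^M$ as $\delta\to0$. Its maximizers thus approach those of $J^M$. This proves (ii).

In case (i), the maximizers of $J$ lie, for small $\delta$, in the neighborhoods of the separating points. For $\bo w=\pm\bo e_i$ we have $t=2(1-u_i^2)\ge\Delta(\bo u)$. So (\ref{approx}) and (\ref{local}) give
\[
0<\nu(\bo u)/\nu_0\le1-(\kappa/2-\delta)\Delta(\bo u)
\]
in these neighborhoods. Since $\Delta$ vanishes only at the separating vectors, (i) follows.
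\end{proof}

Set $\xi(0)=\xi(1)=0$. The \emph{gain} of a tied vector is
\[
M(\bo u)-1=\sum_i\xi(u_i^2)+b\,\omega(\bo u).
\]
If the rows of a tied matrix have gains $h_1,\dots,h_p$, all greater than $-1$, then
\begin{equation}\label{gain}
J_s^M-p=\sum_jh_j,\qquad J_{s2}^M-p=2\sum_jh_j+\sum_jh_j^2.
\end{equation}
Both expressions are additive over the blocks, and blocks $(\pm1)$ contribute zero.

In the next two proofs we take $P=k_3$, then $\eta>0$ small, and then $\delta$ small. Values $\xi(a)$ that are not specified are zero. Requirement 3) of Definition~\ref{def:real} comes from Lemma~\ref{lem:real}. By Lemma~\ref{lem:red}, the other two follow once the gains have the right signs.

\medskip\noindent{\bf Proof of Theorem~\ref{th:sym}}

Take $b=0$ and $\xi(v_1^2)=\eta$. Every line has at least $k_1$ entries, so there are no nonseparating tied vectors for $p<k_1$. The gain of $\bo v$ is $\eta>0$. Hence $p_d=k_1$. If $k_1=2$, then $k_2=k_3=2$ and Theorem~\ref{th:upper} completes the proof.

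For $k_1\ge3$, also put
\[
\xi(B_{11}^2)=\eta,\quad \xi(B_{21}^2)=-\eta-\eta^3,\quad \xi(C_{11}^2)=\eta.
\]
By the Hurwitz--Radon theorem, an orthogonal design on any line has order at least $d(k_1)\ge k_3$. So no such block occurs for $p<k_3$.

For $p<k_2$, Lemma~\ref{lem:rigid} now shows that all tied matrices are separating. At $\bo B$, (\ref{gain}) gives $J_{s2}^M-k_2=2\eta^2+O(\eta^3)>0$. Hence $p_{s2}=k_2$.

For $p<k_3$, the only blocks besides $(\pm1)$ are versions of $\bo B$, and each has total gain $-\eta^3<0$. The total gain of $\bo C$ is $\eta>0$. Hence $p_s=k_3$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{th:skew}}

By Theorem~\ref{th:sym} we may assume that $k_3\ge3$. Take $b=\eta$. For a matrix $\bo W$, let $\omega(\bo W)$ be the sum of $\omega$ over its rows. The average of $\omega(\bo W)$ over all sign changes of the columns is zero.

Moreover, $\omega(\bo W)=0$ for every orthogonal design $\bo W=\sum_iw_i\bo A_i$ of order $N$. Indeed, the matrix of its cubed entries is $\sum_iw_i^3\bo A_i$, so that by (\ref{HR}),
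\[
\omega(\bo W)=\Big\|\sum_iw_i^3\bo A_i\bo 1_N\Big\|^2-N\sum_iw_i^6=0.
\]
The total gain of the design is thus $N\sum_i\xi(w_i^2)$.

Put $\xi(C_{11}^2)=\eta$. Some version of $\bo C$ has $\omega\ge0$ and hence positive total gain, so sym fails in dimension $k_3$. The lines of $\bo C$ do not occur in lower dimensions. Let $\bo v^+$ have entries $|v_i|$, and write $\omega_+=\omega(\bo v^+)>0$.

Suppose first that $k_1=k_2=2$. Put $\xi(v_1^2)=-\eta^3$. The orthogonal matrix with rows $(|v_1|,|v_2|)$ and $(|v_2|,-|v_1|)$ has gains $\pm\eta\omega_+-\eta^3$. So def and, by (\ref{gain}), sym2 fail in dimension $2$. For $p<k_3$, all blocks besides $(\pm1)$ are designs on $\bo v$ and have negative total gain. Hence $p_s=k_3$.

Suppose next that $k_2\ge3$. Put $\xi(v_1^2)=-\eta\omega_+/2$. The gain of $\bo v^+$ is $\eta\omega_+/2>0$, so $p_d=k_1$ as before.

Let $S\ge0$ be the maximum of $\omega$ over the versions of $\bo B$. There is a maximizing version $\bo B^*$ whose rows have $\omega$-values $\omega_1,\dots,\omega_{k_2}$ that are not all zero. This is clear if $S>0$. If $S=0$, every version is maximizing, since the average is zero, and we take one with a positive first row. We can therefore give the squared entries $a$ of $\bo B$ positive weights $\theta(a)$ with total $1$, so that their sums $\theta_j$ along the rows of $\bo B^*$ satisfy $\omega_j\ne S\theta_j$ for some $j$. For these $a$, put
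\[
\xi(a)=-(\eta S+\eta^3)\theta(a)<0.
\]

Every version of $\bo B$ now has total gain at most $-\eta^3$. Every design on $\bo v$ or on a line of $\bo B$ also has negative total gain. Hence $p_s=k_3$.

For $p<k_2$, the only blocks besides $(\pm1)$ are designs on $\bo v$. Such a block of order $N$ contributes $-N\eta\omega_++O(\eta^2)<0$ to $J_{s2}^M-p$. The rows of $\bo B^*$ have gains $h_j=\eta(\omega_j-S\theta_j)-\eta^3\theta_j$, with sum $-\eta^3$. Thus
\[
J_{s2}^M(\bo B^*)-k_2=\eta^2\sum_j(\omega_j-S\theta_j)^2+O(\eta^3)>0,
\]
and $p_{s2}=k_2$. \hfill$\square$

\medskip\noindent{\bf Proof of Corollaries~\ref{cor:248} and~\ref{cor:check}}

Let $p\in\{2,4,8\}$. If def fails in dimension $p$, then $p_s\le d(p_d)\le d(p)=p$, and so sym fails too. With Theorem~\ref{th:upper}(i), this gives the equivalence. For other $p\ge2$ we have $d(p)\ge p+1$, and Theorem~\ref{th:sym} applies to $(p,p+1,p+1)$ and $(p,p,p+1)$. These two examples separate every pair of conditions. Corollary~\ref{cor:check} follows from the triple $(p+1,p+1,p+1)$. \hfill$\square$

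\medskip\noindent{\bf Proof of Corollary~\ref{cor:est}}

Take $\bo\Omega=\bo I_p$. The sample mean and covariance matrix converge almost surely, $G$ has polynomial growth, and all moments are finite. By the uniform law of large numbers, the sample version of $\nu$ therefore converges to $\nu$ uniformly on the sphere, almost surely. So every limit point of the two symmetric estimates, and of the first row of the deflation-based estimate, maximizes the corresponding objective function. From the critical dimension on, these limit points are not separating. By compactness and the continuity of (\ref{md}), $\liminf\hat D>0$.

Below the critical dimension the limit points are separating, and it remains to treat the later rows of the deflation-based estimate. Suppose that along a subsequence the first $j<p$ rows converge to separating vectors. The feasible sets for row $j+1$ then contain vectors converging to a remaining coordinate vector. Every limit point of row $j+1$ thus maximizes $J_d$ on the whole sphere and is separating. By induction, $\hat D\to0$. \hfill$\square$

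\medskip\noindent{\bf Proof of Theorem~\ref{th:abrupt}}

The orthogonal matrix of the discrete cosine transform of order $k$ has squared entries at most $2/k$. Hence, for $k_1=k_2=k_3=k$, the event $\max\cA<3/k$ has positive probability in Lemma~\ref{lem:rigid}. Carry out the proof of Theorem~\ref{th:sym} with such a choice. In dimension $k$, all squared entries of a nonseparating tied point lie in $\cA$, because every line has $k$ entries. Lemma~\ref{lem:red}(ii) gives the first assertion for small $\delta$, and (\ref{md}) gives the second. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{th:high}}

By Rosenthal's inequality, each absolute moment of $\bo u^T\bo z$ is bounded uniformly over unit vectors of all dimensions. So the supremum $\nu^*$ of $|\nu(\bo u)|$ over all these vectors is finite. By the mean value theorem and the Cauchy--Schwarz inequality, also $|\nu(\bo u)-\nu(\bo w)|\le K\|\bo u-\bo w\|$ with $K$ independent of the dimension. Since $p_d<\infty$, we have $\nu^*>|\nu_0|$. There are thus $\tau<1$ and $c>0$ such that, for $r=1,2$,
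\[
|\nu(\bo u)|^r\le(\nu^*)^r-c\quad\text{whenever}\quad\max_i|u_i|>\tau.
\]
Let $r=1$ for $J=J_s$ and $r=2$ for $J=J_{s2}$. If $\pi_p$ is the proportion of such rows in $\bo U_p$, then $J(\bo U_p)/p\le(\nu^*)^r-c\,\pi_p$.

On the other hand, for a fixed unit vector $\bo w\in\R^k$, a direct sum of orthogonal designs on $\bo w$ can fill all but fewer than $d(k)$ of the $p$ coordinates. Hence $\liminf J(\bo U_p)/p\ge|\nu(\bo w)|^r$. Taking the supremum over $k$ and $\bo w$ gives $\pi_p\to0$. \hfill$\square$

\end{document}
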